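\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bEN}{\hat{\boldsymbol{\beta}}_{\mathrm{ENet}}}
\newcommand{\bTE}{\hat{\boldsymbol{\beta}}_{\mathrm{TENet}}}
\newcommand{\bTL}{\hat{\boldsymbol{\beta}}_{\mathrm{TLasso}}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mL}{\mathbf{L}}
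\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Note on the Placebo Effect of the Transfer Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Transfer Elastic Net shrinks regression coefficients both toward zero and toward a source estimate.
We ask how much it can gain over the optimally tuned Elastic Net when the source is a placebo, that is, a vector with independent random signs.
We prove that, over standardized designs with eigenvalues in $[\phi,\Lambda]$, the largest gain in mean squared estimation error has exact order $\Lambda/\phi+1/\phi^2$.
Furthermore, in a latent factor model with $p\asymp n$, we show that a placebo yields the prediction rate $s\log p/n$, whereas neither the Elastic Net nor the Transfer Lasso with a sparse source can go below the order $(n\log n)^{-1/2}$, however they are tuned.
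\end{abstract}

\section{Introduction}

A transfer learning method is usually judged against a well-tuned method that uses only the target data, and an improvement is read as evidence that the source carried useful knowledge.
In sparse regression, the standard baselines are the Lasso \citep{tibshirani1996} and the Elastic Net \citep{zou2005}.
Their transfer versions are the Transfer Lasso of \citet{takada2020} and the Transfer Elastic Net of \citet{tomonakaki2024}, which also penalize the distance to an estimate from a source problem.

Such a comparison is known to require care.
\citet{maennel2020} showed that neural networks pre-trained on random labels can transfer positively, and traced this to what the networks learn about the distribution of the inputs.
\citet{tahir2024} observed positive transfer near the interpolation threshold that disappears when the baseline is regularized, and \citet{boharon2026} take optimally tuned ridge regression as their baseline.
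We consider a stricter comparison, in which the baseline is optimally tuned and the source need not have seen any data.

Let $\bs{y}=\mX\bb^*+\bs{\varepsilon}$, where $\mX\in\R^{n\times p}$, and let $\mG=\mX^\top\mX/n$.
For a source estimate $\tb\in\R^p$ and tuning parameters $\lambda\ge0$ and $\alpha,\rho\in[0,1]$, the Transfer Elastic Net estimator $\bTE$ minimizes
\begin{align*}
\mathcal{L}(\bb;\tb)
:=\frac{1}{2n}\|\bs{y}-\mX\bb\|_2^2
&+\lambda\alpha\left\{\rho\|\bb\|_1+(1-\rho)\|\bb\|_2^2\right\}\\
&+\lambda(1-\alpha)\left\{\rho\|\bb-\tb\|_1+(1-\rho)\|\bb-\tb\|_2^2\right\}.
\end{align*}
The case $\tb=\bs{0}$ is the Elastic Net $\bEN$, and the case $\rho=1$ is the Transfer Lasso $\bTL$.
If a minimizer is not unique, our results hold for any choice.
We write
\begin{align*}
\nu:=\lambda\rho,\qquad \mu:=2\lambda(1-\rho).
\end{align*}

\citet{takada2020} and \citet{tomo2024} derived upper bounds on the estimation error that improve as $\tb$ approaches $\bb^*$, and they compared these bounds with those of the baselines when $\tb=\bb^*$.
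In this study, we take the opposite case of a source with random signs, and we compare the errors themselves.
In any norm, such a source is on average at least as far from $\bb^*$ as the zero vector is.
Nevertheless, it can help.
We first determine the largest possible gain, up to universal constants, in terms of the eigenvalues of $\mG$.
Then we show that the gain grows polynomially in $n$ under a standard model of correlated predictors.
To our knowledge, neither a bound on this gain nor an example in which it is unbounded has been given before.

\section{Sharp Bound on the Placebo Effect}

In this section, the design is fixed and standardized, so that $G_{jj}=1$ for all $j$.
We call a source a placebo if it satisfies the following condition.

\begin{assumption}[Placebo source]
\label{ast:placebo}
$\tilde\beta_j=\xi_jb_j$ for $j=1,\ldots,p$, where $b_j\ge0$ are fixed, and $\xi_1,\ldots,\xi_p$ are independent, uniform on $\{-1,1\}$, and independent of the target data.
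\end{assumption}

The magnitudes are arbitrary; even $b_j=|\beta_j^*|$ is allowed.
Let $\E_{\xi}$ denote expectation over the signs alone, and define
\begin{align*}
\Gamma(\phi,\Lambda,\mu):=\frac{\Lambda+\mu}{\phi+\mu}+\left(\frac{1+\mu}{\phi+\mu}\right)^2 .
\end{align*}
Our first result holds for every data set.
It involves no condition on the noise, the sparsity, or the dimension.

\begin{theorem}
\label{thm:upper}
Let Assumption \ref{ast:placebo} hold, and fix $\bs{y}$, $\bb^*$, $\lambda$, $\alpha$, and $\rho$.
Let $\bs{v}=\bEN-\bb^*$ be the error of the Elastic Net with the same $\lambda$ and $\rho$.
Suppose that $\mG\preceq\Lambda\mI$ and that $\bs{v}^\top\mG\bs{v}\ge\phi\|\bs{v}\|_2^2$, where $\phi\ge0$ and $\phi+\mu>0$.
Then
\begin{align*}
\|\bEN-\bb^*\|_2^2\le21\,\Gamma(\phi,\Lambda,\mu)\,\E_{\xi}\|\bTE-\bb^*\|_2^2 .
\end{align*}
\end{theorem}

The lower eigenvalue is needed only in the direction $\bs{v}$.
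We may therefore use the generalized restricted eigenvalue of the Elastic Net from \citet{tomo2024}, which can be positive when $p>n$.
For $c>0$ and the support $S$ of $\bb^*$, this constant $\phi_{\mathrm{ENet}}$ is the infimum of $\bs{v}^\top\mG\bs{v}/\|\bs{v}\|_2^2$ over the non-zero vectors satisfying
\begin{align}
\label{eq:cone}
(\rho-c)\|\bs{v}_{S^c}\|_1\le(\rho+c)\|\bs{v}_S\|_1+2(1-\rho)\|\bb^*\|_2\|\bs{v}\|_2 .
\end{align}

\begin{corollary}
\label{cor:gre}
Let Assumption \ref{ast:placebo} hold, and let $\mG\preceq\Lambda\mI$, $\lambda>0$, and $\phi_{\mathrm{ENet}}+\mu>0$.
If the errors are independent, centered, and sub-Gaussian with variance proxy $\sigma^2$, then the inequality of Theorem \ref{thm:upper} holds for $\phi=\phi_{\mathrm{ENet}}$ with probability at least $1-2p\exp\{-nc^2\lambda^2/(2\sigma^2)\}$.
\end{corollary}

\begin{remark}
A large gain requires both the $\ell_1$ transfer term and correlated predictors.
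If $\rho=0$ and $\lambda>0$, then $\bTE$ is affine in $\tb$, and Jensen's inequality replaces the factor $21\Gamma$ by $1$.
If $\mG=\mI$, then the vector $\bs{z}$ in Lemma \ref{lem:flip} equals $\bEN$, and the factor becomes $2$.
This value is attained when $p=1$, $\bs{\varepsilon}=\bs{0}$, $\alpha=1/2$, and $\beta_1^*=b_1=\lambda=\rho=1$.
\end{remark}

We next let each estimator use its own best tuning parameters.
Let $\mathcal{G}(\phi,\Lambda)$ be the smallest constant such that
\begin{align*}
\inf_{\lambda,\rho}\E\|\bEN-\bb^*\|_2^2
\le\mathcal{G}(\phi,\Lambda)\inf_{\lambda,\alpha,\rho}\E\|\bTE-\bb^*\|_2^2
\end{align*}
holds for all $n$ and $p$, all standardized designs with $\phi\mI\preceq\mG\preceq\Lambda\mI$, all $\bb^*$, all placebos, and $\bs{\varepsilon}\sim\mathcal{N}(\bs{0},\sigma^2\mI)$ with any $\sigma>0$.
The following theorem shows that both terms of $\Gamma$ are necessary.

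\begin{theorem}
\label{thm:sharp}
For all $0<\phi\le1/2$ and $\Lambda\ge2$,
\begin{align*}
\frac{1}{3072}\left(\frac{\Lambda}{\phi}+\frac{1}{\phi^2}\right)
\le\mathcal{G}(\phi,\Lambda)\le
21\left(\frac{\Lambda}{\phi}+\frac{1}{\phi^2}\right).
\end{align*}
The lower bound holds even if the placebo is required to have $b_1=\cdots=b_p$.
\end{theorem}

Thus, on a well-conditioned design, a placebo gains at most a constant factor, and no $\log p$ factor appears.
Either a large eigenvalue or a small one is enough to allow an unbounded gain.

\section{Placebo Effect under Latent Factors}

The designs used for Theorem \ref{thm:sharp} are specially constructed and have very large dimension.
We now show that the effect also occurs when a few unobserved variables, such as batch or ancestry, influence many predictors and the response.
We use a Gaussian version of the dense confounding model studied by \citet{cevid2020}.
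The predictors have bounded variances and are not rescaled.

\begin{assumption}[Latent factor model]
\label{ast:factor}
The observations are independent copies of
\begin{align*}
\bs{X}=\mL\bs{F}+\bs{U},\qquad y={\bs{\theta}^*}^\top\bs{X}+\bs{\delta}^\top\bs{F}+\epsilon,
\end{align*}
where $\bs{F}\in\R^K$, $\bs{U}\in\R^p$, and $\epsilon\in\R$ are independent and standard Gaussian.
For a fixed $M\ge1$, the conditions below hold as $n\to\infty$.
\begin{itemize}
\item[i.] $K\le M$, $\|\bs{\delta}\|_2\le M$, and each row $\bs{l}_j$ of $\mL$ satisfies $\|\bs{l}_j\|_2\le M$.
\item[ii.] $\|\mL\bs{a}\|_1\ge p\|\bs{a}\|_2/M$ for all $\bs{a}\in\R^K$.
\item[iii.] $\bs{\theta}^*$ has $s\ge1$ non-zero elements, $\|\bs{\theta}^*\|_\infty\le M$, $p\ge n$, and $s\log p/n\to0$.
\end{itemize}
\end{assumption}

By joint Gaussianity, this is a correctly specified linear model with $\bb^*=\bs{\theta}^*+\mL(\mI+\mL^\top\mL)^{-1}\bs{\delta}$.
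The excess prediction risk on a new observation is
\begin{align*}
\mathcal{E}(\bb):=(\bb-\bb^*)^\top(\mI+\mL\mL^\top)(\bb-\bb^*)\ \ge\ \|\bb-\bb^*\|_2^2 .
\end{align*}

\begin{theorem}
\label{thm:fast}
Let Assumptions \ref{ast:placebo} and \ref{ast:factor} hold with $b_j=B/p$ for all $j$, where $B\ge4M(M+1)$ is fixed.
There exist constants $A_0$ and $C$, depending only on $M$ and $B$, with the following property.
If $\alpha=1/2$, $\rho\in[1/2,1]$, and $\lambda=A\sqrt{\log p/n}$ for a fixed $A\ge A_0$, then, with probability tending to one,
\begin{align*}
\|\bTE-\bb^*\|_2^2\le\mathcal{E}(\bTE)\le CA^2\,\frac{s\log p}{n}.
\end{align*}
\end{theorem}

This is the usual rate of the Lasso in the absence of latent factors.
The next theorem shows that tuning cannot bring the Elastic Net to this rate when $s$ is small.

\begin{theorem}
\label{thm:slow}
Let Assumption \ref{ast:factor} hold with $p\le Mn$, $s\le\sqrt n$, $\|\bs{\delta}\|_2\ge1/M$, and $|\theta^*_{j_0}|\ge1/M$ for some $j_0$.
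There exists $c>0$, depending only on $M$, such that the following hold with probability tending to one.
\begin{itemize}
\item[i.] $\mathcal{E}(\bEN)\ge c/\sqrt{n\log n}$ simultaneously for all $\lambda$ and $\rho$.
\item[ii.] If $\bs{l}_{j_0}=\bs{0}$, then $\|\bEN-\bb^*\|_2^2\ge c/\sqrt{n\log n}$ simultaneously for all $\lambda$ and $\rho$.
\item[iii.] $\mathcal{E}(\bTL)\ge c/\sqrt{n\log n}$ simultaneously for all $\lambda$, all $\alpha$, and all sources with at most $\sqrt n$ non-zero elements.
\end{itemize}
\end{theorem}

For example, take $K=1$, $\delta=1$, $l_1=0$, $l_2=\cdots=l_p=1$, $\bs{\theta}^*=(1,0,\ldots,0)^\top$, and $p=2n$.
The design consists of one isolated predictor and one correlated group, which is the kind of design that motivates the grouping effect.
A source made of $p$ coin flips then improves on the best Elastic Net by a factor of order at least $\sqrt n/(\log n)^{3/2}$, in both estimation and prediction.
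For prediction by the Transfer Lasso, the coin flips improve by the same factor on the source $\tb=\bs{\theta}^*$, which gives the direct effects exactly.

The reason is that, for $\alpha=1/2$, the $\ell_1$ part of the penalty is constant on the box with corners $\bs{0}$ and $\tb$, as noted by \citet{takada2020}.
A random box with side length $B/p$ is large enough to represent the effect of the factors, yet its Euclidean diameter is negligible.
The estimator therefore behaves like a sparse-plus-dense method.
That decomposition is the idea behind the lava estimator of \citet{chernozhukov2017}, and fast rates under latent factors are known for methods that transform the spectrum of $\mX$ or estimate the factors \citep{cevid2020,fan2022}.
The new point of Theorem \ref{thm:fast} is that an uninformative source produces this adjustment by itself.
Slow rates for $\ell_1$ regularization on specially constructed designs go back to \citet{foygel2011}; Theorem \ref{thm:slow} covers a whole class of factor models, with every ridge weight or every sparse source.

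\begin{remark}
These results show that outperforming the tuned Elastic Net does not establish that knowledge was transferred.
A direct control is to rerun the whole procedure, including its tuning, on copies of the source with independently flipped signs.
Under Assumption \ref{ast:placebo}, the source and its copies are exchangeable given the target data, so the rank of the validation error gives a valid randomization test of that assumption.
\end{remark}

\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{section}{0}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:gre}}

Put $\hb=\bTE$ and $\mathcal{R}=\E_\xi\|\hb-\bb^*\|_2^2$.
Up to an additive constant, $\mathcal{L}(\bb;\tb)=f(\bb)+\sum_jP_{\tilde\beta_j}(\beta_j)$, where
\begin{align*}
f(\bb)&=\frac{1}{2n}\|\bs{y}-\mX\bb\|_2^2+\frac{\mu}{2}\|\bb\|_2^2,\\
P_t(x)&=\nu\alpha|x|+\nu(1-\alpha)|x-t|-\mu(1-\alpha)tx .
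\end{align*}
The Hessian of $f$ is $\mQ=\mG+\mu\mI$, and $P_0(x)=\nu|x|$.
The function $P_t-P_0$ is non-increasing if $t\ge0$ and non-decreasing if $t\le0$.

The following lemma constructs a point that is about as accurate as $\hb$ and nearly satisfies the optimality condition of the Elastic Net.
Its proof flips one sign at a time, in the spirit of \citet{efron1981}.

\begin{lemma}
\label{lem:flip}
There exist $\bs{z},\bs{e}\in\R^p$, depending on the signs, such that
\begin{align*}
-\nabla f(\hb)-\bs{e}\in\nu\,\partial\|\bs{z}\|_1,\qquad
\E_\xi\|\bs{z}-\bb^*\|_2^2\le2\mathcal{R},\qquad
\E_\xi\|\bs{e}\|_2^2\le2(1+\mu)^2\mathcal{R}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $j$ and all signs other than $\xi_j$, and define
\begin{align*}
\psi(x)=\inf\Big\{f(\bb)+\sum_{k\ne j}P_{\tilde\beta_k}(\beta_k):\ \beta_j=x\Big\}.
\end{align*}
This function is finite and convex, and it does not depend on $\xi_j$.
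Since $Q_{jj}=1+\mu$, the function $\psi(x)-(1+\mu)x^2/2$ is an infimum of affine functions and is concave.
Hence $\psi$ is differentiable and $\psi'$ is $(1+\mu)$-Lipschitz.
Freezing the other coordinates at those of $\hb$ gives a smooth function that lies above $\psi$ and touches it at $\hat\beta_j$.
Therefore $\psi'(\hat\beta_j)=\partial_jf(\hb)$ for either value of $\xi_j$.

Let $x^\pm$ be the value of $\hat\beta_j$ when $\xi_j=\pm1$, so that $x^\pm$ minimizes $\psi+P_{\pm b_j}$.
By the monotonicity of $P_{\pm b_j}-P_0$,
\begin{align*}
(\psi+P_0)(x)&\ge(\psi+P_0)(x^+)\quad\text{for }x\ge x^+,\\
(\psi+P_0)(x)&\ge(\psi+P_0)(x^-)\quad\text{for }x\le x^-.
\end{align*}
Thus $\psi+P_0$ has a global minimizer $z_j$ between $x^-$ and $x^+$.
Set $e_j=\psi'(z_j)-\psi'(\hat\beta_j)$.
Then $-\partial_jf(\hb)-e_j=-\psi'(z_j)\in\nu\,\partial|z_j|$, and $|e_j|\le(1+\mu)|z_j-\hat\beta_j|$.
Because $z_j$ lies between $x^-$ and $x^+$, both $(z_j-\beta_j^*)^2$ and $\E_{\xi_j}(z_j-\hat\beta_j)^2\le(x^+-x^-)^2/2$ are at most
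\begin{align*}
(x^+-\beta_j^*)^2+(x^--\beta_j^*)^2=2\,\E_{\xi_j}(\hat\beta_j-\beta_j^*)^2 .
\end{align*}
The lemma follows by averaging over the other signs and summing over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bs{w}=\hb-\bb^*$ and $\bs{d}=\bs{z}-\bb^*$.
The Elastic Net satisfies $-\nabla f(\bEN)\in\nu\,\partial\|\bEN\|_1$.
Lemma \ref{lem:flip} and the monotonicity of the subdifferential give $(\bs{v}-\bs{d})^\top(\bs{e}+\mQ\bs{w}-\mQ\bs{v})\ge0$, that is,
\begin{align*}
\bs{v}^\top\mQ\bs{v}\le\bs{v}^\top\bs{e}+\bs{v}^\top\mQ(\bs{w}+\bs{d})-\bs{d}^\top\bs{e}-\bs{d}^\top\mQ\bs{w}.
\end{align*}
The number $x=(\bs{v}^\top\mQ\bs{v})^{1/2}$ does not depend on the signs, and $\|\bs{v}\|_2\le x/\sqrt{\phi+\mu}$.
We take $\E_\xi$ and use the Cauchy--Schwarz inequality together with $\Lambda\ge G_{11}=1$ to obtain
\begin{align*}
x^2\le x\sqrt{\mathcal{R}}\left\{\frac{\sqrt2(1+\mu)}{\sqrt{\phi+\mu}}+(1+\sqrt2)\sqrt{\Lambda+\mu}\right\}+(2+\sqrt2)(\Lambda+\mu)\mathcal{R}.
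\end{align*}
For $a,b\ge0$, the inequality $x^2\le ax+b$ implies $x\le a+\sqrt b$.
Since $1+\sqrt2+(2+\sqrt2)^{1/2}<4.3$,
\begin{align*}
\|\bs{v}\|_2\le\sqrt{\mathcal{R}}\left\{\sqrt2\,\frac{1+\mu}{\phi+\mu}+4.3\sqrt{\frac{\Lambda+\mu}{\phi+\mu}}\right\}.
\end{align*}
The theorem follows from the Cauchy--Schwarz inequality and $2+4.3^2<21$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gre}]
By a union bound, $\|\mX^\top\bs{\varepsilon}\|_\infty/n\le c\lambda$ with the stated probability.
On this event, $\mathcal{L}(\bEN;\bs{0})\le\mathcal{L}(\bb^*;\bs{0})$ implies
\begin{align*}
0\le c\|\bs{v}\|_1+\rho(\|\bs{v}_S\|_1-\|\bs{v}_{S^c}\|_1)+2(1-\rho)\|\bb^*\|_2\|\bs{v}\|_2,
\end{align*}
which is \eqref{eq:cone}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

We first reduce the lower bound to a problem without noise or a ridge term.
A \emph{block} is a pair $(\mG_0,\bb_0)$, where $\mG_0$ is a correlation matrix with eigenvalues in $[\phi,\Lambda]$.
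Fix $b>0$ and $\gamma\in(0,1/4]$, and let
\begin{align*}
\pi_t(x)=(1/2+\gamma)|x|+(1/2-\gamma)|x-t| .
\end{align*}
This function is minimized at $0$.
Its slope has absolute value $2\gamma$ between $0$ and $t$, and $1$ outside that interval.
Let $\bb^{\xi}$ and $\bb^{\nu}$ minimize $\frac12(\bb-\bb_0)^\top\mG_0(\bb-\bb_0)$ plus the penalties $\sum_j\pi_{b\xi_j}(\beta_j)$ and $\nu\|\bb\|_1$, respectively.
We define
\begin{align*}
R_0=\E_\xi\|\bb^{\xi}-\bb_0\|_2^2,\qquad H(\nu)=\|\bb^{\nu}-\bb_0\|_2^2 .
\end{align*}
Both quantities are additive over direct sums of blocks.
By strong convexity, if either objective has a subgradient $\bs{d}$ at some point, then that point is within distance $\|\bs{d}\|_2/\phi$ of the minimizer.

\begin{lemma}
\label{lem:reduction}
For any block, $\mathcal{G}(\phi,\Lambda)\ge H_*/(R_0+1)$, where $H_*=\inf_{\nu\ge\gamma}H(\nu)$.
\end{lemma}

\begin{proof}
Let $N\to\infty$, and take $\mG=\operatorname{diag}(\mG_0,\mI_{N+1})$, $\bb^*=(\bb_0^\top,N,0,\ldots,0)^\top$, and $b_j=b$ for all $j$.
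This $\mG$ is realized by a centered and standardized design with $n=p+1$.
Choose $\sigma$ so that $\bs{w}=\mX^\top\bs{\varepsilon}/n\sim\mathcal{N}(\bs{0},\tau^2\mG)$ with $\tau\sqrt{2\log N}=3\gamma/2$.
Both estimation problems separate into the block, the large coordinate, and the $N$ null coordinates.
Let $\bs{w}_0$ be the part of $\bs{w}$ on the block.

Consider $\bTE$ with $\lambda=\rho=1$ and $\alpha=1/2+\gamma$.
On the block, it is within $\|\bs{w}_0\|_2/\phi$ of $\bb^\xi$.
Its error is at most $1+|w_j|$ on the large coordinate and at most $(|w_j|-2\gamma)_+$ on a null coordinate.
Since $\E(|w_j|-2\gamma)_+^2\le\tau^2e^{-2\gamma^2/\tau^2}=\tau^2N^{-16/9}$ and $\tau\to0$, its risk is at most $R_0+1+o(1)$.

With probability tending to one, $\|\bs{w}_0\|_2\le\sqrt\tau$, the noise on the large coordinate is at most $1$ in absolute value, and at least $\log N$ null coordinates have $|w_j|\ge5\gamma/4$.
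Indeed, the last count is binomial with mean $N^{11/36-o(1)}$.
On this event, suppose that some $(\nu,\mu)$ gives $\|\bEN-\bb^*\|_2^2\le H_*$.
The estimate of the large coordinate is $(N+w_j-\nu)_+/(1+\mu)$, so $\mu=O(1/N)$.
If $\nu<\gamma$, the null coordinates contribute at least $\gamma^2\log N/\{16(1+\mu)^2\}$, which exceeds $H_*$ for large $N$.
Hence $\nu\ge\gamma$.
The part $\hb_0$ of $\bEN$ on the block is bounded, and the objective defining $\bb^\nu$ has the subgradient $\bs{w}_0-\mu\hb_0=o(1)$ at $\hb_0$.
Thus $\|\hb_0-\bb^\nu\|_2=o(1)$.
We conclude that, on this event, $\|\bEN-\bb^*\|_2^2\ge H_*-o(1)$ uniformly in $(\nu,\mu)$.
\end{proof}

The next two lemmas give the two terms of the lower bound.

\begin{lemma}
\label{lem:small}
$\mathcal{G}(\phi,\Lambda)\ge1/(1008\phi^2)$.
\end{lemma}

\begin{proof}
Let $m=\lceil\phi^{-2}\rceil$, $q=7m$, $\gamma=1/4$, and $b>2\sqrt q/\phi$.
On the first $4m$ coordinates, set $u_j=q^{-1/2}$ and $\beta_{0,j}=b/2$.
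On the other $3m$ coordinates, set $u_j=-q^{-1/2}$ and $\beta_{0,j}=2b$.
The matrix
\begin{align*}
\mG_0=\phi\,\bs{u}\bs{u}^\top+\frac{q-\phi}{q-1}(\mI-\bs{u}\bs{u}^\top)
\end{align*}
has unit diagonal, and its eigenvalues other than $\phi$ lie in $[1,2]$.

Within distance $b/2$ of $\bb_0$, the placebo penalty is linear.
Its gradient $\bs{g}$ has $g_j=(3-\xi_j)/4$ for $j\le4m$ and $g_j=1$ otherwise.
Since $\|\mG_0^{-1}\bs{g}\|_2\le\sqrt q/\phi<b/2$, we have $\bb^\xi=\bb_0-\mG_0^{-1}\bs{g}$.
Moreover, $\bs{u}^\top\bs{g}=-\sum_{j\le4m}\xi_j/(4\sqrt q)$, so
\begin{align*}
R_0\le\phi^{-2}\,\E_\xi(\bs{u}^\top\bs{g})^2+q\le8m .
\end{align*}
Now let $\nu\ge1/4$.
If some element of $\bb^\nu$ is not positive, then $H(\nu)\ge b^2/4>q/\phi^2$.
Otherwise $\bb^\nu=\bb_0-\nu\mG_0^{-1}\bs{1}$, and $H(\nu)\ge\nu^2(\bs{u}^\top\bs{1})^2/\phi^2\ge m/(112\phi^2)$.
Lemma \ref{lem:reduction} gives the claim.
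\end{proof}

\begin{lemma}
\label{lem:large}
If $\Lambda\phi\ge1$, then $\mathcal{G}(\phi,\Lambda)\ge\kappa/1536$, where $\kappa=\Lambda/\phi$.
\end{lemma}

\begin{proof}
Put $\Lambda_0=2\Lambda/3$ and $\chi=\sqrt{\Lambda\phi/3}$.
For an integer $N\ge2\Lambda$ and $T>0$, we define a block $\mathsf{B}(N,T)$ on a set $V$ of $N$ coordinates and a set $W$ of two coordinates.
Let $\bs{u}=\bs{1}_V/\sqrt N$, $\bs{u}'=\bs{1}_W/\sqrt2$, and $\bb_0=T\bs{u}$.
On the span of $\bs{u}$ and $\bs{u}'$, let $\mG_0$ act as
\begin{align*}
\begin{pmatrix}\Lambda_0&\chi\\ \chi&2\phi\end{pmatrix}.
\end{align*}
On the orthogonal complement, let it multiply vectors supported on $V$ by $\omega=(N-\Lambda_0)/(N-1)\in[1/2,1]$, and vectors supported on $W$ by $2-2\phi$.
Then $\mG_0$ has unit diagonal.
Since $\chi=\frac12\sqrt{2\phi\Lambda_0}$, the displayed matrix lies between $1/2$ and $3/2$ times its diagonal part.
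Hence all eigenvalues lie in $[\phi,\Lambda]$.

We claim that this block satisfies
\begin{align}
\label{eq:proxy}
H(\nu)\ge\frac{\kappa T^2}{48}\qquad\text{whenever}\quad\frac{\Lambda_0T}{\sqrt N}\le\nu\le\frac{\chi T}{3}.
\end{align}
Indeed, let $z=(\chi T-\sqrt2\nu)/(2\phi)\ge\chi T/(4\phi)$.
The vector $\mG_0(\bb_0-z\bs{u}')$ equals $\nu$ on $W$.
On $V$ it equals $(\Lambda_0T-\chi z)/\sqrt N$, which lies in $[0,\nu]$ because $\chi z\le\Lambda_0T/4$.
Thus $\bb^\nu=z\bs{u}'$ and $H(\nu)\ge z^2$, which proves \eqref{eq:proxy}.

We now choose the parameters in the following order.
Let $k=\lceil\kappa\rceil$, $T_1=1/\chi$, $T_2=\sqrt k/\chi\ge1$, and $b=\min(1/8,T_1)$.
Take $N_2\ge2\Lambda$ so large that
\begin{align*}
3T_2/\sqrt{N_2}<b,\qquad\Lambda_0T_2/\sqrt{N_2}\le1/3,\qquad\kappa e^{-N_2/18}\le1 .
\end{align*}
Set $\gamma=\min\{1/4,\ \phi T_2/(8\sqrt{N_2})\}$, and take $N_1\ge2\Lambda$ with $(\Lambda_0T_1+\chi)/\sqrt{N_1}\le\gamma$.

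For $\mathsf{B}(N_1,T_1)$, minimize the placebo objective over the vectors that vanish on $V$ and have $\beta_j$ between $0$ and $b\xi_j$ on $W$.
At this point, the partial derivatives of the quadratic term are bounded in absolute value by $\gamma$ on $V$ and by $1/\sqrt2+2b<1$ on $W$.
Comparing these bounds with the slopes of $\pi_t$ shows that the point is the unrestricted minimizer.
Hence $R_0\le T_1^2+2b^2\le3T_1^2$ for this block.

For $\mathsf{B}(N_2,T_2)$, write $N=N_2$ and $T=T_2$, and let $J=\{j\in V:\xi_j=1\}$ and $\vartheta=|J|/N$.
Suppose first that $\vartheta\ge1/3$.
Define $x\in(0,T]$ and $\bar{\bb}$ by
\begin{align*}
\Lambda_0(T-x)=\frac{\omega x(1-\vartheta)}{\vartheta},\qquad\bar{\bb}=\frac{x}{\vartheta\sqrt N}\bs{1}_J .
\end{align*}
Then $T-x\le2T/\Lambda_0$, $\|\bar{\bb}\|_2\le\sqrt3T$, and $0<\bar\beta_j<b$ on $J$.
The vector
\begin{align*}
\mG_0(\bb_0-\bar{\bb})=\Lambda_0(T-x)\bs{u}-\omega(\bar{\bb}-x\bs{u})+\chi(T-x)\bs{u}'
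\end{align*}
vanishes on $J$, and on $V\setminus J$ it equals $\omega x/(\vartheta\sqrt N)\in[0,1]\subset\partial\pi_{-b}(0)$.
Hence the placebo objective has the subgradient $2\gamma\bs{1}_J-\chi(T-x)\bs{u}'$ at $\bar{\bb}$, and
\begin{align*}
\|\bb^\xi-\bar{\bb}\|_2\le\frac{2\gamma\sqrt N}{\phi}+\frac{2\chi T}{\Lambda_0\phi}
\le\frac T4+T\sqrt{\frac{3}{\Lambda\phi}}\le2T .
\end{align*}
It follows that $\|\bb^\xi-\bb_0\|_2\le5T$.
The event $\vartheta<1/3$ has probability at most $e^{-N/18}$ by Hoeffding's inequality.
On that event, comparison with the objective at $\bs{0}$ gives $\|\bb^\xi-\bb_0\|_2^2\le\kappa T^2$.
Hence $R_0\le26T_2^2$ for this block.

Finally, form the direct sum of $k$ copies of $\mathsf{B}(N_1,T_1)$, one copy of $\mathsf{B}(N_2,T_2)$, and an identity block of size $\lceil T_2^2\rceil$ whose coefficients all equal $\sqrt k$.
The identity block has $R_0\le\lceil T_2^2\rceil$ and $H(\nu)=\lceil T_2^2\rceil\min(\nu^2,k)$.
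Since $kT_1^2=T_2^2$, the sum satisfies $R_0+1\le32T_2^2$.
By \eqref{eq:proxy} and the formula for the identity block, its three parts give $H(\nu)\ge\kappa T_2^2/48$ on $[\gamma,1/3]$, $[1/3,\sqrt k/3]$, and $[\sqrt k/3,\infty)$, respectively.
Lemma \ref{lem:reduction} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Since $\phi\le1\le\Lambda$, we have $\Gamma(\phi,\Lambda,\mu)\le\Gamma(\phi,\Lambda,0)$.
Averaging Theorem \ref{thm:upper} over the noise gives the upper bound.
For the lower bound, note that $\Lambda/\phi\ge1/\phi^2$ exactly when $\Lambda\phi\ge1$.
We apply Lemma \ref{lem:large} in that case and Lemma \ref{lem:small} otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:fast}}

Write $\mX=\mF\mL^\top+\mU$, $\lambda_0=\sqrt{\log p/n}$, and $\langle\bs{x},\bs{x}'\rangle_n=\bs{x}^\top\bs{x}'/n$ with the associated norm $\|\cdot\|_n$.
For an estimate $\hb$, we define
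\begin{align*}
\bs{h}=\hb-\bs{\theta}^*,\qquad\bs{\zeta}=\bs{\delta}-\mL^\top\bs{h},\qquad D^2=\|\bs{h}\|_2^2+\|\bs{\zeta}\|_2^2,\\
\bs{q}=\mF\bs{\zeta}-\mU\bs{h},\qquad\bs{r}=\bs{y}-\mX\hb=\bs{\epsilon}+\bs{q},\qquad\bs{a}=\mF^\top\bs{r}/n .
\end{align*}
The mean squared error of $\hb$ on a new observation is $1+D^2$.
Let $D_*$ be the value of $D$ at its minimizer $\bb^*$.
Assumption \ref{ast:factor} implies $\mL^\top\mL\succeq(p/M^2)\mI$, so comparison with $\bs{h}=\mL(\mL^\top\mL)^{-1}\bs{\delta}$ gives
\begin{align}
\label{eq:risk}
\mathcal{E}(\hb)=D^2-D_*^2,\qquad\|\bb^*-\bs{\theta}^*\|_2^2\le D_*^2\le M^4/p .
\end{align}

Throughout, $n$ is sufficiently large.
By standard Gaussian tail bounds, the following hold with probability tending to one, where $\mU_j$ is the $j$th column of $\mU$ and $C$ depends only on $M$:
\begin{equation}
\label{eq:events}
\begin{gathered}
\|\mU\|_{\mathrm{op}}\le3\sqrt p,\qquad\tfrac12\mI\preceq\mF^\top\mF/n\preceq2\mI,\qquad\|\mF^\top\bs{\epsilon}\|_2/n\le\lambda_0,\\
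\|\mU^\top\bs{\epsilon}\|_\infty/n\le C\lambda_0,\qquad\max_j\|\mF^\top\mU_j\|_2/n\le C\lambda_0 .
\end{gathered}
\end{equation}
We also use Theorem 1 of \citet{raskutti2010} with identity covariance.
It states that an $n\times d$ standard Gaussian matrix $\mathbf{Z}$ satisfies $\|\mathbf{Z}\bs{x}\|_n\ge\|\bs{x}\|_2/4-9\sqrt{\log d/n}\,\|\bs{x}\|_1$ for all $\bs{x}$, with probability at least $1-c''e^{-c'n}$ for universal $c',c''>0$.
Applied to $\mathbf{Z}=(\mF,\mU)$, with $K\le M$ and $\lambda_0\to0$, it gives
\begin{align}
\label{eq:re}
(\|\bs{x}\|_2^2+\|\bs{x}'\|_2^2)^{1/2}\le5\|\mF\bs{x}-\mU\bs{x}'\|_n+C\lambda_0\|\bs{x}'\|_1
\quad\text{for all }\bs{x}\in\R^K,\ \bs{x}'\in\R^p .
\end{align}

Let $\mathcal{K}$ be the box with corners $\bs{0}$ and $\tb$.
Under \eqref{eq:events}, every $\bs{u}\in\mathcal{K}$ satisfies
\begin{align}
\label{eq:box}
\|\bs{u}\|_1\le B,\qquad\|\bs{u}\|_2\le B/\sqrt p\le\lambda_0,\qquad\|\mU\bs{u}\|_n\le3B/\sqrt n\le\lambda_0 .
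\end{align}

\begin{lemma}
\label{lem:box}
With probability tending to one, $\mL^\top\mathcal{K}$ contains the ball of radius $M+1$ centered at $\bs{0}$.
\end{lemma}

\begin{proof}
Since $\E\|\mL^\top\bs{\xi}\|_2^2\le M^2p$, we have $\|\mL^\top\bs{\xi}\|_2\le p/(2M)$ with probability tending to one.
The support function of the compact convex set $\mL^\top\mathcal{K}$ at any unit vector $\bs{x}$ is then
\[
\frac Bp\sum_j(\xi_j\bs{l}_j^\top\bs{x})_+=\frac{B}{2p}\left(\|\mL\bs{x}\|_1+\bs{\xi}^\top\mL\bs{x}\right)\ge\frac{B}{4M}\ge M+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
We work on the events above with $\hb=\bTE$.
Constants $C$ may now depend on $M$ and $B$, but not on $A$.
We may assume $\lambda_0\le\lambda$ and $\sqrt s\lambda\le1$.
Note that $\lambda/2\le\nu\le\lambda$ and $\mu\le\lambda$.

The function $(|x|+|x-t|-|t|)/2$ is the distance from $x$ to the interval between $0$ and $t$.
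Hence $\hb=\hat{\bs{\theta}}+\hat{\bs{u}}$, where $(\hat{\bs{\theta}},\hat{\bs{u}})$ minimizes
\begin{align*}
\frac12\|\bs{y}-\mX(\bs{\theta}+\bs{u})\|_n^2+\frac\mu2\|\bs{\theta}+\bs{u}-\tb/2\|_2^2+\nu\|\bs{\theta}\|_1
\end{align*}
over $\R^p\times\mathcal{K}$.
Let $\bs{v}=\hat{\bs{\theta}}-\bs{\theta}^*$, so that $\bs{h}=\bs{v}+\hat{\bs{u}}$.
For any $\bs{u}\in\mathcal{K}$, first-order optimality against $(\bs{\theta}^*,\bs{u})$ gives
\begin{align*}
\nu(\|\hat{\bs{\theta}}\|_1-\|\bs{\theta}^*\|_1)\le\langle\bs{r},\mX(\bs{h}-\bs{u})\rangle_n-\mu(\hb-\tb/2)^\top(\bs{h}-\bs{u}).
\end{align*}
The left side is at least $\nu(\|\bs{v}\|_1-2\sqrt s\|\bs{v}\|_2)$.
The ridge term on the right is at most $\mu\|\bs{\theta}^*+\bs{u}-\tb/2\|_2\|\bs{h}-\bs{u}\|_2$.
Using $\|\bs{\theta}^*\|_2\le M\sqrt s$ and \eqref{eq:box}, we obtain
\begin{align}
\label{eq:basic}
\frac\lambda2\|\bs{v}\|_1\le\langle\bs{r},\mX(\bs{h}-\bs{u})\rangle_n+C\sqrt s\lambda(\|\bs{v}\|_2+\lambda_0).
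\end{align}
We apply this inequality twice.

First, by Lemma \ref{lem:box}, choose $\bs{u}\in\mathcal{K}$ with $\mL^\top\bs{u}=\bs{\delta}+\bs{a}/\|\bs{a}\|_2$, where the last term is read as $\bs{0}$ if $\bs{a}=\bs{0}$.
Then $\mX(\bs{h}-\bs{u})=-\bs{q}-\mU\bs{u}-\mF\bs{a}/\|\bs{a}\|_2$.
By \eqref{eq:events} and \eqref{eq:box},
\begin{align*}
\langle\bs{r},\mX(\bs{h}-\bs{u})\rangle_n
&=-\|\bs{a}\|_2-\langle\bs{\epsilon}+\bs{q},\bs{q}+\mU\bs{u}\rangle_n\\
&\le-\|\bs{a}\|_2-\|\bs{q}\|_n^2+\lambda_0(\|\bs{q}\|_n+D)+C\lambda_0(\|\bs{v}\|_1+1).
\end{align*}
Moreover, $\|\bs{v}\|_2\le D+\lambda_0$, and \eqref{eq:re} gives $D\le5\|\bs{q}\|_n+C\lambda_0(\|\bs{v}\|_1+1)$.
Substituting these bounds into \eqref{eq:basic} yields
\begin{align*}
\|\bs{a}\|_2+\|\bs{q}\|_n^2+\frac\lambda2\|\bs{v}\|_1\le C\sqrt s\lambda\|\bs{q}\|_n+C\lambda_0(\|\bs{v}\|_1+1).
\end{align*}
If $A_0$ is large enough, it follows that
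\begin{align}
\label{eq:crude}
\|\bs{a}\|_2+\|\bs{q}\|_n^2+\lambda\|\bs{v}\|_1\le C(s\lambda^2+\lambda_0),
\qquad\text{and hence}\qquad D^2\le C(s\lambda^2+\lambda_0).
\end{align}
By \eqref{eq:risk}, this proves the theorem when $s\lambda^2\ge\lambda_0$.

Second, suppose $s\lambda^2<\lambda_0$.
Then \eqref{eq:crude} gives $\|\bs{a}\|_2\le C\lambda_0$, $\|\bs{h}\|_1\le C$, and $\|\bs{\zeta}\|_2\le1$.
We now take $\bs{u}=\hat{\bs{u}}$, so that $\bs{h}-\bs{u}=\bs{v}$ and
\begin{align*}
\langle\bs{r},\mX\bs{v}\rangle_n
&=(\mL\bs{a})^\top\bs{v}+\langle\bs{\epsilon}+\mF\bs{\zeta},\mU\bs{v}\rangle_n-\langle\mU\hat{\bs{u}},\mU\bs{v}\rangle_n-\|\mU\bs{v}\|_n^2\\
&\le C\lambda_0\|\bs{v}\|_1+\lambda_0\|\mU\bs{v}\|_n-\|\mU\bs{v}\|_n^2 .
\end{align*}
By \eqref{eq:re}, $\|\bs{v}\|_2\le5\|\mU\bs{v}\|_n+C\lambda_0\|\bs{v}\|_1$.
Thus \eqref{eq:basic} becomes
\begin{align*}
\|\mU\bs{v}\|_n^2+\frac\lambda2\|\bs{v}\|_1\le C\lambda_0\|\bs{v}\|_1+C\sqrt s\lambda(\|\mU\bs{v}\|_n+\lambda_0).
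\end{align*}
For large $A_0$, we get $\|\mU\bs{v}\|_n^2+\lambda\|\bs{v}\|_1\le Cs\lambda^2$, and so $\|\bs{h}\|_2\le C\sqrt s\lambda$.
Finally, the identity
\begin{align}
\label{eq:zeta}
\mF^\top\mF\bs{\zeta}/n=\bs{a}-\mF^\top\bs{\epsilon}/n+\mF^\top\mU\bs{h}/n
\end{align}
and \eqref{eq:events} give $\|\bs{\zeta}\|_2\le C\lambda_0(1+\|\bs{h}\|_1)\le C\lambda_0$.
Therefore $\mathcal{E}(\hb)\le D^2\le Cs\lambda^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:slow}}

We keep the notation of the previous proof.
Here constants $C$ depend only on $M$, and $t=(n\log n)^{-1/2}$.
The following lemma says that the scores of the predictors cannot accumulate near a threshold unless many of them exceed it.

\begin{lemma}
\label{lem:count}
Let $\bs{z}(\bs{x})=\mL\bs{x}+\mU^\top\bs{\epsilon}/n$.
With probability tending to one, for all $\|\bs{x}\|_2\le1$ and $\nu\in[0,1]$,
\begin{align*}
\#\{j:|z_j(\bs{x})|\ge\nu-t\}\le C\,\#\{j:|z_j(\bs{x})|>\nu+t\}+C\log n .
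\end{align*}
\end{lemma}

\begin{proof}
Let $\bar\Phi$ be the standard Gaussian tail function.
For large $n$ and all real $u$,
\begin{align}
\label{eq:tail}
\bar\Phi\big(u-12/\sqrt{\log n}\big)\le e^{36}\,\bar\Phi(u)+1/n .
\end{align}
For $u\le2\sqrt{\log n}$, this holds because the Gaussian hazard rate at $u'$ is at most $1+\max(u',0)$.
For larger $u$, the left side is at most $1/n$.

Condition on $\bs{\epsilon}$ with $\|\bs{\epsilon}\|_2\ge\sqrt n/2$, an event whose probability tends to one.
For fixed $(\bs{x},\nu)$, the variables $z_j(\bs{x})$ are independent Gaussians with standard deviation $\tau\ge1/(2\sqrt n)$, so $6t/\tau\le12/\sqrt{\log n}$.
Let $Y_-$ and $Y_+$ count the indices with $|z_j(\bs{x})|\ge\nu-3t$ and $|z_j(\bs{x})|>\nu+3t$, respectively.
Applying \eqref{eq:tail} to both tails and using $p\le Mn$, we obtain $\E Y_-\le e^{36}\,\E Y_++2M$.
By Bernstein's inequality, for any $u>0$, both $Y_-\le2\,\E Y_-+Cu$ and $\E Y_+\le2Y_++Cu$ hold with probability at least $1-2e^{-u}$.

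Take a $(t/M)$-net of the unit ball of $\R^K$ and a $t$-net of $[0,1]$.
Their product has at most $n^C$ points.
Choosing $u$ to be a large multiple of $\log n$, we find that $Y_-\le C(Y_++\log n)$ at all these points with probability tending to one.
Moving to the nearest point changes each $|z_j(\bs{x})|-\nu$ by at most $2t$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
We work on the event of \eqref{eq:events} and Lemma \ref{lem:count}.
Let $\eta^2=ct$, where $c>0$ will be chosen small.
Then $\lambda_0=o(\eta)$, and $\|\mU\|_{\mathrm{op}}\le C\sqrt n$ because $p\le Mn$.
Suppose that an estimate $\hb$ violates one of the three statements.
By \eqref{eq:risk}, $\|\bs{h}\|_2\le2\eta$ in every case, and $\|\bs{\zeta}\|_2\le2\eta$ in cases i and iii.

Let $\bs{g}=\mX^\top\bs{r}/n=\mL\bs{a}+\mU^\top\bs{r}/n$.
From \eqref{eq:events} and \eqref{eq:zeta},
\begin{align}
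\label{eq:scores}
\|\mU^\top\bs{r}\|_\infty/n\le C(\eta+\lambda_0\|\bs{\zeta}\|_2),\qquad
\|\bs{a}-\mF^\top\mF\bs{\zeta}/n\|_2\le C\eta .
\end{align}
We also have $|\hat\beta_{j_0}|\ge1/(2M)$ and $\|\hb\|_\infty\le M+1$.
In cases i and ii, the optimality condition $\bs{g}-\mu\hb\in\nu\,\partial\|\hb\|_1$ therefore gives
\begin{align}
\label{eq:kkt}
\nu+\frac{\mu}{2M}\le|g_{j_0}|,\qquad\|\bs{g}\|_\infty\le\nu+(M+1)\mu\le C|g_{j_0}| .
\end{align}
In case ii, $g_{j_0}=\mU_{j_0}^\top\bs{r}/n$.
By Assumption \ref{ast:factor}, \eqref{eq:scores}, and \eqref{eq:kkt}, we get $\|\bs{a}\|_2\le M\|\mL\bs{a}\|_\infty\le C(\eta+\lambda_0\|\bs{\zeta}\|_2)$.
The second bound in \eqref{eq:scores} and $\lambda_0\to0$ then imply $\|\bs{\zeta}\|_2\le C\eta$ in this case as well.
Since $\mu=0$ in case iii, we conclude that, in all three cases,
\begin{align}
\label{eq:allsmall}
\|\bs{h}\|_2+\|\bs{\zeta}\|_2+\|\bs{a}\|_2+\|\bs{g}\|_\infty+\mu\le C\eta .
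\end{align}

Let $\bar S$ be the union of the supports of $\bs{\theta}^*$ and $\tb$, where $\tb=\bs{0}$ in cases i and ii.
Then $|\bar S|\le2\sqrt n$, and so $\|\bs{h}_{\bar S}\|_1\le2\eta|\bar S|^{1/2}\to0$.
On the other hand, $M\|\bs{h}\|_1\ge\|\mL^\top\bs{h}\|_2=\|\bs{\delta}-\bs{\zeta}\|_2\ge1/(2M)$.
By the Cauchy--Schwarz inequality,
\begin{align*}
\#\{j\notin\bar S:h_j\ne0\}\ge\frac{\|\bs{h}_{\bar S^c}\|_1^2}{\|\bs{h}\|_2^2}\ge\frac{1}{Cct}.
\end{align*}
For $j\notin\bar S$, the optimality condition reads $g_j-\mu h_j\in\nu\,\partial|h_j|$.
In particular, $\nu\le\|\bs{g}\|_\infty\le1$.
Also $\|\bs{a}\|_2\le1$, so Lemma \ref{lem:count} applies to $(\bs{a},\nu)$.

By \eqref{eq:allsmall}, the vector $\bs{z}(\bs{a})-(\bs{g}-\mu\bs{h})=\mu\bs{h}-\mU^\top\bs{q}/n$ has Euclidean norm at most $C\eta$.
Thus at most $Cc/t$ of its elements exceed $t$ in absolute value.
Outside $\bar S$, we have $|g_j-\mu h_j|\le\nu$, with equality when $h_j\ne0$.
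Therefore,
\begin{align*}
\#\{j:|z_j(\bs{a})|\ge\nu-t\}\ge\frac{1}{Cct}-\frac{Cc}{t},\qquad
\#\{j:|z_j(\bs{a})|>\nu+t\}\le\frac{Cc}{t}+2\sqrt n .
\end{align*}
Since $\sqrt n+\log n=o(1/t)$, these bounds contradict Lemma \ref{lem:count} when $c$ is sufficiently small.
\end{proof}

\end{document}
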